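\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propn}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{algorithm}[thm]{Algorithm}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\U}{\mathcal U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\title{Regularity at infinity of rank constraints\\ and global convergence of alternating projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study alternating projections between the real $m\times n$ matrices of rank at most $s$, where $m\le n$, and a closed semialgebraic set, convex or not, that constrains $p$ linear measurements. Luke proved linear convergence near a strongly regular solution of rank $s$. We show that for generic data and $p\le sn$ the algorithm converges linearly to a solution from almost every starting point. For nonaffine constraints we need a second bound on $p$, which is automatic when $3s\le m$. The threshold $sn$ is best possible, and the sharp threshold for convergence from every starting point is $s(n-m+s)$. The proof rests on strong regularity at infinity, a property unrelated to uniqueness of solutions. For affine constraints with $p\le sn$, this property alone gives convergence of steepest descent to a solution from almost every starting point, for every right-hand side.
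\end{abstract}

\section{Introduction}
A simple way to look for a matrix of low rank that fits given data is to project alternately onto the set $S$ of matrices of rank at most $s$ and the set $M$ of matrices that fit the data. Luke \cite[Theorem 4.2]{Luke13} proved that this method converges linearly when it is started near a matrix of rank exactly $s$ at which $M$ and $S$ have a strongly regular intersection. He concluded by asking whether some \emph{macro-regularity} property, not tied to uniqueness of solutions, would guarantee global convergence.

The local theory, which goes back to \cite{LM,LLM}, has since been extended considerably. Drusvyatskiy, Ioffe and Lewis \cite{DIL} removed all assumptions on the individual sets, and showed that semialgebraic sets intersect strongly regularly after almost every translation. Noll and Rondepierre \cite{NR} treated tangential intersections. Vu and Raich \cite{VR} gave explicit regions of linear convergence around isolated solutions. All of these results require a good starting point. The global results we know of for general linear measurements \cite{BT,HLN,JMD} assume a restricted isometry property, which forces the solution to be unique.

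In this note we remove the need for a good starting point, in a range where restricted isometry is impossible. Let the matrices be $m\times n$ with $m\le n$, and let
\begin{equation}\label{e:M}
M=\{y\in\R^{m\times n}\mid Ay-b\in K\},
\end{equation}
where $A:\R^{m\times n}\to\R^p$ is linear, $b\in\R^p$, and $K$ is closed and semialgebraic. This covers equations, inequalities, noise bounds and nonconvex magnitude constraints. Theorem \ref{t:main} states that if $p\le sn$, then for almost all $(A,b)$ the algorithm converges linearly to a solution from every starting point outside a closed null set. When $M$ is not affine we also assume $p\le(m-s)(n-s)$, which is no restriction if $3s\le m$. With one measurement more than $sn$, the conclusion fails on an open set of solvable affine problems (Proposition \ref{t:sharp}).

The macro-regularity behind this is Luke's own hypothesis, imposed at infinity. It prevents the iterates from escaping. Since $S$ is a union of subspaces of dimension $sn$, it also makes every spurious fixed point unstable. Two further results need no genericity. Theorem \ref{t:every} gives convergence of Luke's inexact algorithm from every starting point under a stronger condition on an arbitrary closed set $M$. Theorem \ref{t:sd} treats steepest descent for affine $M$ with $p\le sn$, assuming only regularity at infinity.

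The closest results in spirit concern factorized semidefinite programs. For generic costs these have no spurious second-order critical points when $p<s(s+1)/2$ \cite{BVB}, and that bound is essentially sharp \cite{WW}. Our threshold, for a different problem, grows with the size of the matrices. Comparing the number of data with the number of parameters in one factor is an idea found in work on neural networks \cite{SC}. Conditions at infinity of the kind we use are related to those in \cite{KOS}, and the passage from instability to almost every starting point follows the scheme of \cite{Lee}. We first fix notation, then develop the geometry in Section \ref{s:geometry} and apply it in Section \ref{s:algorithms}.

\section{Notation}\label{s:notation}
Throughout, $1\le s<m\le n$, and $\E=\R^{m\times n}$ carries the trace inner product and its norm. We write $e_{ij}$ for the matrix units and $\sigma_1(y)\ge\dots\ge\sigma_m(y)$ for the singular values. Put
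\[
S=\{x\mid\rank x\le s\},\qquad S^\circ=\{x\mid\rank x=s\},\qquad
\Omega=\{y\mid\sigma_s(y)>\sigma_{s+1}(y)\}.
\]
The space $\E$ has dimension $\nu=mn$, and $\Omega$ is open and of full measure. The manifold $S^\circ$ has dimension $\ell=s(m+n-s)$ and codimension $(m-s)(n-s)$. Its tangent space at $x$ is $T_x$. Null subsets of $S$ are understood with respect to $\ell$-dimensional measure, so $S\setminus S^\circ$ is null.

For a nonempty closed set $C\subset\E$, the distance function is $d_C$ and the set-valued projector is $P_C$. The limiting normal cone $N_C(c)$ consists of the limits of vectors $t_k(z^k-c^k)$ with $t_k\ge0$, $c^k\in P_C(z^k)$ and $c^k\to c$. Its graph is closed. We set
\[
\U_C=\{(c,u)\mid c\in C,\ u\in N_C(c),\ \|u\|=1\}.
\]
The normal cone to $S$ was studied in \cite{Luke13}. We use the formula in the form given in \cite{HLU}:
\begin{equation}\label{e:NS}
N_S(x)=\{v\mid x^Tv=0,\ vx^T=0,\ \rank v\le m-s\}.
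\end{equation}
In particular $N_S(x)=-N_S(x)=N_S(tx)$ for $t>0$, and $N_S(x)=T_x^\perp$ on $S^\circ$. The intersection of $M$ and $S$ is \emph{strongly regular} at a common point $x$ if $N_M(x)\cap N_S(x)=\{0\}$.

A point $z$ is \emph{smooth for $C$} if $P_C$ is single-valued and $C^1$ near $z$. There $P_C$ is the gradient of the convex function $\frac12\|\cdot\|^2-\frac12d_C^2$, so $DP_C(z)$ is symmetric and positive semidefinite. It annihilates $z-P_C(z)$, because $P_C$ is constant on the segment from $z$ to $P_C(z)$. If $C+L=C$ for a subspace $L$, then $DP_C(z)h=h$ and $N_C(c+h)=N_C(c)\subset L^\perp$ for all $h\in L$.

We use the following facts about semialgebraic sets \cite{BCR}. Sets defined from them by first-order formulas are semialgebraic. This applies to all the exceptional sets in Section \ref{s:geometry}, so Fubini's theorem can be used there. A semialgebraic subset of a manifold is null if and only if it has lower dimension, or equivalently empty interior. A semialgebraic map on an open set is $C^1$ off a closed set of lower dimension. A nonempty semialgebraic set $X$ satisfies $\dim(\overline X\setminus X)<\dim X$. If all fibers of a semialgebraic surjection $X\to Y$ have dimension at most (at least) $q$, then $\dim X$ is at most (at least) $\dim Y+q$.

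Finally we need a standard part of the center-stable manifold theorem. We include the proof because our maps need not be invertible.

\begin{lemma}[unstable fixed points]\label{t:unstable}
Let $\Phi$ be a $C^1$ map defined near a point $a$ of a manifold, with $\Phi(a)=a$. If $D\Phi(a)$ has an eigenvalue of modulus greater than $1$, then $a$ has a neighborhood $V$ such that the points whose forward orbits stay in $V$ form a null set.
\end{lemma}
\begin{proof}
Work in a chart, and let $B=D\Phi(a)$. Let $X_1$ and $X_2\ne\{0\}$ be the spectral subspaces for the eigenvalues of modulus at most $1$ and greater than $1$. Choose norms and numbers $1<\alpha<\beta$ such that $|B\xi|\le\alpha|\xi|$ on $X_1$ and $|B\xi|\ge\beta|\xi|$ on $X_2$. Give $X_1\oplus X_2$ the maximum norm. On a small closed ball $V$ about $a$, the map $\Phi-B$ has Lipschitz constant at most $(\beta-\alpha)/2$. If the difference $\xi$ of two points of $V$ satisfies $|\xi_2|\ge|\xi_1|$, then the difference $\xi'$ of their images satisfies
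\[
|\xi'_2|\ge\tfrac12(\alpha+\beta)|\xi_2|\ge|\xi'_1|.
\]
Hence two distinct points with the same $X_1$-component cannot both stay in $V$. The set in question is closed, so it is null by Fubini's theorem.
\end{proof}

\section{Global properties of rank constraint sets}\label{s:geometry}
The derivative of the truncated singular value decomposition is known; see for instance \cite{FL}. By orthogonal invariance it is enough to give it at diagonal matrices.

\begin{lemma}[derivative of the projection]\label{t:J}
The map $P_S$ is single-valued and analytic on $\Omega$, with values in $S^\circ$. At $y=\diag(\sigma_1,\dots,\sigma_m)\in\Omega$ its derivative $J$ satisfies
\begin{align*}
Je_{ij}&=0&&\text{if }i,j>s,\\
Je_{ij}&=e_{ij}&&\text{if }i\le s\text{ and either }j\le s\text{ or }j>m,\\
J(e_{ij}\pm e_{ji})&=\frac{\sigma_i}{\sigma_i\mp\sigma_j}(e_{ij}\pm e_{ji})&&\text{if }i\le s<j\le m.
\end{align*}
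In particular, for every $y\in\Omega$ and $x=P_S(y)$, the map $DP_S(y)$ has range $T_x$ and kernel $T_x^\perp$.
\end{lemma}
\begin{proof}
We obtain $x=P_S(y)$ by applying to $y$ the spectral projector of $yy^T$ for its $s$ largest eigenvalues, and this projector is analytic on $\Omega$. Let $X=Jh$. Since $X\in T_x$, we have $X_{ij}=0$ for $i,j>s$. Differentiate $x^T(y-x)=0$ and $(y-x)x^T=0$. This gives $X_{ij}=h_{ij}$ in the second case, and
\[
\sigma_iX_{ij}-\sigma_jX_{ji}=\sigma_ih_{ij},\qquad
\sigma_iX_{ji}-\sigma_jX_{ij}=\sigma_ih_{ji}
\]
in the third.
\end{proof}

The next estimates replace prox-regularity. They hold at every point of $S$ and for displacements of any size.

\begin{lemma}[subspaces contained in $S$]\label{t:ruling}
For $x\in S$ and $u\in\E$,
\begin{align}
d_S^2(x+u)&\le\|u\|^2-\tfrac12d^2_{N_S(x)}(u),\label{e:r1}\\
d_S^2(x+u)&\le\|u\|^2-\|ux^T\|^2/\|x\|^2\qquad\text{if }x\ne0.\label{e:r2}
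\end{align}
\end{lemma}
\begin{proof}
Choose orthogonal projectors $\Pi$ and $\Pi'$ of rank $s$ with $\Pi x=x=x\Pi'$. Both $x+\Pi u$ and $x+u\Pi'$ belong to $S$, so
\[
d_S^2(x+u)\le\|u\|^2-\max\{\|\Pi u\|^2,\|u\Pi'\|^2\}.
\]
The matrix $v=(I-\Pi)u(I-\Pi')$ lies in $N_S(x)$, and $\|u-v\|^2\le\|\Pi u\|^2+\|u\Pi'\|^2$. This proves \eqref{e:r1}. For \eqref{e:r2}, note that $\|ux^T\|=\|u\Pi'x^T\|\le\|u\Pi'\|\,\|x\|$.
\end{proof}

\begin{defn}[strong regularity at infinity]\label{d:infty}
Let $M$ be nonempty and closed. Denote by $\U_M^\infty$ the set of limits of sequences $(y^k/\|y^k\|,u^k)$ with $(y^k,u^k)\in\U_M$ and $\|y^k\|\to\infty$. We call $M$ and $S$ \emph{strongly regular at infinity} if no $(h,u)\in\U_M^\infty$ satisfies $h\in S$ and $u\in N_S(h)$.
\end{defn}

For $M=\{y\mid Ay=b\}$ this says that $\ker A$ and $S$ have a strongly regular intersection at each nonzero common point. That condition does not involve $b$, and it allows $\ker A$ to contain matrices of low rank.

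\begin{propn}[uniform contraction]\label{t:contraction}
Suppose that $M$ and $S$ are strongly regular at infinity and at every common point. Then there are $\epsilon>0$ and $c\in(0,1)$ such that
\[
x\in S,\quad y\in P_M(x),\quad\|x-y\|\le\epsilon(1+\|x\|)
\quad\Longrightarrow\quad d_S(y)\le c\|x-y\|.
\]
\end{propn}
\begin{proof}
Otherwise there are $x^k\in S$ and $y^k\in P_M(x^k)$, with $x^k\neq y^k$, such that
\[
\frac{\|x^k-y^k\|}{1+\|x^k\|}\to0,\qquad\frac{d_S(y^k)}{\|x^k-y^k\|}\to1.
\]
The unit vector $u^k=(x^k-y^k)/\|x^k-y^k\|$ lies in $N_M(y^k)$, and $d_{N_S(x^k)}(u^k)\to0$ by \eqref{e:r1}. Pass to a subsequence along which $u^k\to u$ and either $x^k\to x$ or $\|x^k\|\to\infty$. In the first case $x\in M\cap S$ and $u\in N_M(x)\cap N_S(x)$. In the second case $\|y^k\|\to\infty$, and we may assume that $x^k/\|x^k\|$ and $y^k/\|y^k\|$ have a common limit $h\in S$. Then $(h,u)\in\U_M^\infty$ and $u\in N_S(h)$. Both cases are excluded by hypothesis.
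\end{proof}

The following proposition is the source of the threshold $sn$.

\begin{propn}[escape directions]\label{t:escape}
Let $M+L=M$ for a subspace $L$ of codimension $p\le sn$, and let $M$ and $S$ be strongly regular at infinity. Suppose that $z\notin S$, $x\in P_S(z)$, and $x-z\in N_M(y)$ for some $y\in M$. Then there are $h\in L$ and $\kappa>0$ such that
\begin{equation}\label{e:escape}
d_S^2(z+th)\le d_S^2(z)-\kappa t^2\qquad\text{for all small }|t|.
\end{equation}
If $z\in\Omega$, then $\ip{h}{DP_S(z)h}>\|h\|^2$.
\end{propn}
\begin{proof}
Since $z\notin S$, the matrix $x$ has rank $s$. Put $v=z-x$, a nonzero element of $N_S(x)\cap L^\perp$. The subspace $F=\{h\mid\range h\subset\range x\}$ lies in $S$ and has dimension $sn$. Every $h\in F$ satisfies $h^Tv=0$. Thus $F$ and $L$ both lie in the hyperplane $v^\perp$, and
\[
\dim(F\cap L)\ge sn+(\nu-p)-(\nu-1)\ge1.
\]
Take a unit vector $h\in F\cap L$. Since $-v\in N_M(y+th)$ for all $t$, we have $(h,-v/\|v\|)\in\U_M^\infty$. Therefore $v\notin N_S(h)$. But $h^Tv=0$ and $\rank v\le m-s$, so \eqref{e:NS} forces $vh^T\ne0$. Now apply \eqref{e:r2} at the point $x+th\in F$, using $vx^T=0$:
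\[
d_S^2(z+th)\le\|v\|^2-t^2\frac{\|vh^T\|^2}{\|x+th\|^2}.
\]
This gives \eqref{e:escape}. The last assertion follows because the Hessian of $\frac12d_S^2$ on $\Omega$ is $I-DP_S$.
\end{proof}

Under the hypotheses on $M$ in Proposition \ref{t:escape}, every local minimizer $y$ of $d_S$ on $M$ is a solution. Indeed, for $x\in P_S(y)$ the point $y$ locally minimizes $\|x-\cdot\|$ on $M$, so $x-y\in N_M(y)$. If $y\notin S$, then \eqref{e:escape} with $z=y$ contradicts minimality.

We now show that the required regularity is generic. Let
\[
\Gamma_C=\{(z,c)\mid c\in P_C(z),\ c\ne z\},\qquad
\Gamma'_C=\{(z,c)\in\Gamma_C\mid z\text{ is not smooth for }C\}.
\]

\begin{lemma}\label{t:dim}
If $C\subset\E$ is nonempty, closed and semialgebraic, then almost every point is smooth for $C$, and
\[
\dim\Gamma_C\le\nu,\qquad\dim\Gamma'_C\le\nu-1,\qquad
\dim\U_C\le\nu-1,\qquad\dim\U_C^\infty\le\nu-2.
\]
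\end{lemma}
\begin{proof}
Let $\Gamma''$ be the part of $\Gamma_C$ where $P_C(z)$ is not a singleton. If $c\in P_C(z)$ and $0\le t<1$, then $c$ is the only point of $C$ nearest to $c+t(z-c)$. It follows that the map $(z,c,t)\mapsto c+t(z-c)$ is injective on $\Gamma''\times(0,1)$: the image determines $c$ and a ray from $c$, and at most one point $z$ of that ray has $(z,c)\in\Gamma''$. Hence $\dim\Gamma''\le\nu-1$. So $P_C$ is single-valued and $C^1$ off a closed set of dimension less than $\nu$. Since $\Gamma_C\setminus\Gamma''$ is the graph of a function of $z$, the first two bounds follow.

The map $(z,c)\mapsto(c,(z-c)/\|z-c\|)$ on $\Gamma_C$ has one-dimensional fibers, and $\U_C$ is the closure of its image. This gives the third bound. Finally, $\U_C^\infty\subset\overline X\setminus X$, where $X$ is the image of $\U_C$ under $(c,u)\mapsto(c/\sqrt{1+\|c\|^2},u)$.
\end{proof}

Let $\G$ be the group of rigid motions $z\mapsto Qz+a$ of the Euclidean space $\E$, with $Q\in SO(\nu)$. A \emph{stalling pair} for $M$ is a pair $(x,y)$ with $x\ne y$, $y\in P_M(x)$ and $x\in P_S(y)$. Part (ii) below also follows from \cite[Theorem 7.1]{DIL}.

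\begin{propn}[general position]\label{t:generic}
Let $C\subset\E$ be nonempty, closed and semialgebraic. For almost every $g\in\G$, the set $M=gC$ has the following properties.
\begin{enumerate}[(i)]
\item $M$ and $S$ are strongly regular at infinity.
\item $M$ and $S$ are strongly regular at every common point.
\item There are finitely many stalling pairs $(x,y)$. In each of them, $x$ is smooth for $M$ and $y\in\Omega$.
\end{enumerate}
\end{propn}
\begin{proof}
(i) The pairs $(h,u)\in\U_S$ with $\|h\|=1$ are orthonormal. Since $S$ is a cone, they form a set of dimension at most $\nu-2$. Property (i) fails only if $Q$ carries a pair in $\U_C^\infty$ to one of them. The rotations that carry a given pair to a given orthonormal pair, if there are any, have codimension $2\nu-3$ in $SO(\nu)$. The two pairs together have at most $2\nu-4$ parameters. So the exceptional rotations have positive codimension.

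(ii) This fails only if $g$ carries an element of $\U_C$ to an element of $\U_S$. The motions that carry a given point and unit vector to another such pair have codimension $2\nu-1$ in $\G$, and there are at most $2\nu-2$ parameters.

(iii) Consider the set $Z$ of triples $((x',y'),(y,x),g)\in\Gamma_C\times\Gamma_S\times\G$ with $gx'=x$ and $gy'=y$. The first entry has at most $\nu$ parameters and determines $\|x-y\|$. As $\Gamma_S$ is invariant under scaling, the second entry then has at most $\nu-1$ parameters. Given both, $g$ lies in a set of codimension $2\nu-1$. Thus $\dim Z\le\dim\G$, and the fiber of $Z$ over almost every $g$ is finite. Replacing $\Gamma_C$ by $\Gamma_C'$, or $\Gamma_S$ by the scale-invariant set $\Gamma_S'$, lowers the count by one. So for almost every $g$ both projections are smooth at each stalling pair. Since $y\notin S$ and $P_S(y)$ is a singleton, $y\in\Omega$.
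\end{proof}

Projections can collapse open sets, so we must also show that the iteration does not send a set of positive measure into a null set. Call a set-valued map between manifolds \emph{nonsingular} if it is a single-valued $C^1$ submersion near almost every point. For such a map, the points whose images meet a given null set form a null set.

\begin{propn}[nonsingularity]\label{t:nonsingular}
Let $C$ be as in Proposition \ref{t:generic}, and invariant under translation by a subspace of codimension $p$. For almost every $g\in\G$, the set $M=gC$ satisfies the following.
\begin{enumerate}[(i)]
\item If $p\le\nu-\ell$, then $P_SP_M$ is nonsingular on $S^\circ$.
\item If $p>\nu-\ell$ and $C$ is affine, then $P_M:S^\circ\to M$ and $P_MP_S:M\to M$ are nonsingular.
\end{enumerate}
\end{propn}
\begin{proof}
(i) By Fubini's theorem it suffices to fix $x\in S^\circ$ and show that, for almost every $g$, the map $P_SP_M$ is a local diffeomorphism of $S^\circ$ at $x$. Let $a_1,\dots,a_\ell$ be a basis of $T_x$. Call $w\ne0$ \emph{good} if $x+w\in\Omega$ and
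\begin{equation}\label{e:good}
\det\big(\ip{a_i}{P_{w^\perp}a'_j}\big)_{i,j\le\ell}\ne0,
\end{equation}
where $a'_1,\dots,a'_\ell$ is a basis of the tangent space $T'$ at $P_S(x+w)$.

\emph{Almost every $w$ is good.} Write $x+w=U\diag(\tau)V^T$ with $(U,\tau,V)$ in the connected manifold $SO(m)\times\R^m\times SO(n)$. Take for the $a'_j$ the matrices $Ue_{ik}V^T$ with $\min\{i,k\}\le s$. They form a basis of $T'$ whenever $|\tau_1|>\dots>|\tau_m|$. After multiplication by $\|w\|^{2\ell}$, the determinant in \eqref{e:good} is an analytic function of $(U,\tau,V)$. It is not identically zero. To see this, start from a decomposition of $x$ and change $\tau_{s+1}$ from $0$ to $1$; then $w\perp T_x$ and the $a_j'$ span $T_x$. So the function does not vanish on any nonempty open set. The semialgebraic set of vectors $w$ that are not good therefore has empty interior, and is null.

\emph{Reduction to rotations about $w$.} Write $gz=x+Q(z-x')$, and use $(x',Q)$ as coordinates on $\G$. If $x'$ is interior to $C$, then $P_SP_M$ is the identity on $S^\circ$ near $x$. The boundary of $C$ is null, so we may assume that $x'\notin C$ and that $x'$ is smooth for $C$. Then
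\[
w:=P_M(x)-x=Q(P_C(x')-x'),\qquad G:=DP_M(x)=Q\,DP_C(x')\,Q^T.
\]
For almost every radius, almost every $w$ on the sphere of that radius is good. The gradient of $d_C$ has norm one at smooth points outside $C$, so $d_C(x')$ is such a radius for almost every $x'$. Hence $w$ is good for almost every $(x',Q)$. With $x'$ and $w$ fixed, the remaining freedom in $Q$ replaces $G$ by $RGR^T$, where $R$ ranges over the connected group of rotations that fix $w$. Since $DP_S(x+w)$ has kernel $T'^\perp$, it remains to show that the analytic function
\[
\psi(R)=\det\big(\ip{a_i}{RGR^Ta'_j}\big)_{i,j\le\ell}
\]
is not identically zero.

\emph{Averaging.} The operator $G$ is positive semidefinite, annihilates $w$, and has rank at least $\nu-p\ge\ell$. Choose an orthonormal eigenbasis $f_1,\dots,f_{\nu-1}$ of $w^\perp$, with eigenvalues $\lambda_k\ge0$. The Cauchy--Binet formula gives
\[
\det\big(\ip{a_i}{Ga'_j}\big)=\sum_{|I|=\ell}\alpha_I\alpha'_I\prod_{k\in I}\lambda_k,
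\]
where $\alpha_I=\det(\ip{a_i}{f_k})_{i\le\ell,\,k\in I}$ and $\alpha_I'$ is defined likewise. Every permutation of the $\lambda_k$ is produced by some $R$, namely a signed permutation of the $f_k$. Averaging over the permutations replaces each product by one and the same positive number. The average of these values of $\psi$ is thus a positive multiple of $\sum_I\alpha_I\alpha_I'$, which is the determinant in \eqref{e:good}. So $\psi\not\equiv0$.

(ii) The subspace $L$ parallel to $M$ has dimension less than $\ell$. For a fixed $x\in S^\circ$, we therefore have $L\cap T_x^\perp=\{0\}$ for almost every $Q$. This means $P_LT_x=L$, and the first assertion follows by Fubini's theorem. For the second, fix $y'\in C$ and use $y=gy'$ and $Q$ as coordinates on $\G$. For almost every $(y,Q)$ we have $y\in\Omega$ and $L\cap\ker DP_S(y)=\{0\}$. Then $P_LDP_S(y)$ is positive definite on $L$. Apply Fubini's theorem again.
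\end{proof}

\section{Global convergence of algorithms with a rank constraint}\label{s:algorithms}
\subsection{Alternating projections}
Given $x^0\in S$, the method of alternating projections chooses
\begin{equation}\label{e:ap}
y^k\in P_M(x^k),\qquad x^{k+1}\in P_S(y^k),\qquad k=0,1,2,\dots.
\end{equation}

\begin{thm}[global linear convergence]\label{t:main}
Let $K\subset\R^p$ be nonempty, closed and semialgebraic, with $p\le sn$. Assume that $K$ is affine or that $p\le(m-s)(n-s)$. Then for Lebesgue almost every $(A,b)$, with $M$ given by \eqref{e:M}, there are a constant $c\in(0,1)$ and a closed null set $X\subset S$ with the following property. For every $x^0\in S\setminus X$ and every sequence \eqref{e:ap}, there is $\overline x\in M\cap S$ such that
\[
\|x^k-\overline x\|+\|y^k-\overline x\|=O(c^k).
\]
\end{thm}
\begin{proof}
\emph{Choice of the data.} Almost every $A$ is surjective. Fix such an $A$ and put $C=A^{-1}(K)$. The set $QC+a$ is the set \eqref{e:M} for the data $(AQ^T,AQ^Ta)$. So the conclusions of Propositions \ref{t:generic} and \ref{t:nonsingular} hold for the data $(AQ^T,b)$, for almost every $(Q,b)$. Lebesgue measure is invariant under $A\mapsto AQ^T$. By Fubini's theorem they hold for almost every $(A,b)$. Fix such data, put $L=\ker A$, and take $\epsilon$ and $c$ from Proposition \ref{t:contraction}.

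\emph{Sequences with a small gap.} Let $\delta_k=\|x^k-y^k\|$. Then
\begin{equation}\label{e:monotone}
\delta_{k+1}\le\|x^{k+1}-y^k\|=d_S(y^k)\le\delta_k.
\end{equation}
If some $\delta_j<\epsilon$, then $\delta_{k+1}\le c\delta_k$ for all $k\ge j$. Since $\|x^{k+1}-x^k\|\le2\delta_k$, the conclusion follows for that sequence. Define $X$ as the set of starting points of sequences with $\delta_k\ge\epsilon$ for all $k$. Projectors are locally bounded and have closed graphs, so a diagonal argument shows that $X$ is closed. It remains to prove that $X$ is null.

\emph{The other sequences converge to stalling pairs.} Suppose $\delta_k\downarrow\delta\ge\epsilon$. For large $k$ we have $\delta_{k+1}>c\delta_k$, so Proposition \ref{t:contraction} gives $\epsilon(1+\|x^k\|)<\delta_0$. The sequence is therefore bounded. Let $(x,y)$ be a cluster point of $(x^k,y^k)$. Then $y\in P_M(x)$, and $d_S(y)=\delta=\|x-y\|$ by \eqref{e:monotone}. Hence $(x,y)$ is a stalling pair. By Proposition \ref{t:generic}(iii), $y\in\Omega$, so $x^{k+1}\to P_S(y)=x$ along the same subsequence. It follows that $x^{k+1}-x^k\to0$. A bounded sequence with this property and finitely many cluster points converges. Thus $(x^k,y^k)$ converges to a stalling pair.

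\emph{Stalling pairs are unstable.} At a stalling pair $(x,y)$, put $J=DP_S(y)$ and $G=DP_M(x)$. Proposition \ref{t:escape} with $z=y$ gives $h\in L$ with $\ip{h}{Jh}>\|h\|^2$. Since $G^{1/2}h=h$, the symmetric operator $G^{1/2}JG^{1/2}$ has an eigenvalue greater than $1$. The same is then true of $JG$, with an eigenvector in $\range J=T_x$.

Suppose $p\le(m-s)(n-s)=\nu-\ell$. The derivative at $x$ of $P_SP_M$ on $S^\circ$ is $JG|_{T_x}$, so Lemma \ref{t:unstable} applies. Taking the union over the finitely many stalling pairs, we get a null set $W\subset S^\circ$ that every sequence with $\delta\ge\epsilon$ eventually enters. Thus $X$ is covered by the iterated preimages of $W$ under $P_SP_M$. These are null by Proposition \ref{t:nonsingular}(i).

Otherwise $M$ is affine. We may assume that $K$ is a point. Indeed, an affine $K$ of positive dimension amounts to a smaller number of equations, with data that depend linearly and surjectively on $(A,b)$. For $K$ a point and $p>\nu-\ell$, the derivative at $y$ of $P_MP_S$ on $M$ is $P_LJ|_L$, which has an eigenvalue greater than $1$. Lemma \ref{t:unstable} and Proposition \ref{t:nonsingular}(ii) show in the same way that the points $y^0$ of sequences with $\delta\ge\epsilon$ lie in a null subset of $M$. Its preimage under $P_M$ is null in $S$ and contains $X$.
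\end{proof}

\begin{remark}
If $3s\le m$, then $(m-s)(n-s)\ge\frac43sn$, and the only restriction is $p\le sn$. The conclusion holds with probability one if $A$, $b$ and $z\in\E$ have independent Gaussian entries and $x^0=P_S(z)$, because $P_S$ is a submersion on $\Omega$. No restricted isometry property of order $2s$ can hold in this range. The matrices supported on $s+1$ given rows form a space of dimension greater than $p$, so one of them is a nonzero element of $\ker A$.
\end{remark}

\subsection{Inexact projections from every starting point}
With fewer measurements there are no stalling pairs, and a short argument covers inexact steps and arbitrary closed sets. The following scheme contains \cite[Algorithm 4.1]{Luke13}, in which $y_*^k$ is the first point of $M$ on the ray from $x^k$ through $y^k$.

\begin{algorithm}\label{a:inexact}
Fix $\gamma\ge0$ and $y^0\in M$. For $k=1,2,\dots$ choose $x^k\in P_S(y^{k-1})$, and stop if $x^k\in M$. Otherwise choose $y^k,y_*^k\in M$ such that
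\[
\|y^k-x^k\|\le\|y^{k-1}-x^k\|,\qquad d_{N_M(y_*^k)}(u^k)\le\gamma,
\qquad\text{where }u^k=\frac{x^k-y^k}{\|x^k-y^k\|}.
\]
\end{algorithm}

\begin{thm}[convergence from every starting point]\label{t:every}
Let $M$ be nonempty and closed. Suppose there is $c\in[0,1)$ such that
\begin{equation}\label{e:macro}
\ip{u}{v}\le c\|u\|\,\|v\|\qquad\text{whenever }y\in M,\ u\in N_M(y),\ \rank v\le m-s,
\end{equation}
and let $\gamma<\sqrt{1-c^2}$. From every starting point, Algorithm \ref{a:inexact} stops at a point of $M\cap S$ or converges to one with R-linear rate
\[
\eta=c\sqrt{1-\gamma^2}+\gamma\sqrt{1-c^2}<1.
\]
If $p\le s(n-m+s)$, then for almost every $A$ condition \eqref{e:macro} holds, with one constant $c$, for all sets \eqref{e:M} with $b\in\R^p$ and $K$ nonempty and closed.
\end{thm}
\begin{proof}
Write $c=\cos\theta$ and $\gamma=\sin\alpha$ with $0\le\alpha<\theta\le\pi/2$, so that $\eta=\cos(\theta-\alpha)$. The vector $u^k$ makes an angle at most $\alpha$ with a nonzero normal to $M$. It therefore makes an angle at least $\theta-\alpha$ with every nonzero matrix of rank at most $m-s$. Let $\Pi$ be an orthogonal projector of rank $s$ with $\Pi x^k=x^k$, and put $v=(I-\Pi)u^k$. Then $\|v\|^2=\ip{u^k}{v}\le\eta\|v\|$, and
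\[
d_S(y^k)\le\|(I-\Pi)y^k\|=\|v\|\,\|y^k-x^k\|\le\eta\,d_S(y^{k-1}).
\]
As $\|y^k-y^{k-1}\|\le2d_S(y^{k-1})$, the first assertion follows.

The cone of matrices of rank at most $m-s$ has codimension $s(n-m+s)$. For almost every $A$ it therefore meets the $p$-dimensional space $(\ker A)^\perp$ only at the origin. That space contains all normals to the sets \eqref{e:M}, and compactness gives \eqref{e:macro}.
\end{proof}

\subsection{Steepest descent}
The second method considered in \cite{Luke13} is steepest descent for the sum of the squared distances. With $f=\frac14(d_S^2+d_M^2)$ and step length $\lambda$ it reads
\begin{equation}\label{e:sd}
z^{k+1}\in\Theta(z^k),\qquad\Theta=(1-\lambda)I+\tfrac\lambda2(P_S+P_M).
\end{equation}
For $\lambda<1$ we can dispense with generic data.

\begin{thm}[steepest descent under regularity at infinity]\label{t:sd}
Let $L$ be a subspace of codimension $p\le sn$ whose intersection with $S$ is strongly regular at every nonzero common point. Let $M$ be any translate of $L$, and let $0<\lambda<1$. For almost every $z^0\in\E$, the sequence \eqref{e:sd} converges to a point of $M\cap S$. The convergence is linear if the intersection is strongly regular at the limit.
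\end{thm}
\begin{proof}
Projectors are monotone, so $\|\Theta(z)-\Theta(z')\|\ge(1-\lambda)\|z-z'\|$ on $\Omega$. Thus $\Theta|_\Omega$ is injective with a Lipschitz inverse, and preimages of null sets are null. We may therefore restrict attention to orbits that stay in $\Omega$. Put
\[
x^k=P_S(z^k),\quad y^k=P_M(z^k),\quad f_k=f(z^k),\quad g^k=\nabla f(z^k)=z^k-\tfrac12(x^k+y^k).
\]
The quadratic $\frac14(\|\cdot-x^k\|^2+\|\cdot-y^k\|^2)$ majorizes $f$ and agrees with it at $z^k$. Hence
\begin{equation}\label{e:descent}
f_{k+1}\le f_k-\tfrac\lambda2\|g^k\|^2 .
\end{equation}

There are $R,\kappa>0$ such that $\|g^k\|\ge\kappa\sqrt{f_k}$ whenever $\|z^k\|\ge R$. If not, then along a subsequence $\|z^k\|\to\infty$, the vectors $z^k/\|z^k\|$ tend to some $h\in S\cap L$, and $(z^k-x^k)/\sqrt{f_k}$ and $(y^k-z^k)/\sqrt{f_k}$ have a common nonzero limit. That limit lies in $N_S(h)\cap L^\perp$, a contradiction.

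On bounded sets we use Kurdyka's form of the {\L}ojasiewicz inequality \cite{Kur}. It states that a positive semialgebraic $C^1$ function $\varphi$ on a bounded open set satisfies $\|\nabla\varphi\|\ge\kappa\varphi^\vartheta$ wherever $\varphi$ is small, for some $\kappa>0$ and $\vartheta\in[\frac12,1)$. Let $f_*=\lim f_k$, and apply this to $f-f_*$ on $\{z\in\Omega\mid\|z\|<R,\ f(z)>f_*\}$. After decreasing $\kappa$, we get $\|g^k\|\ge\kappa(f_k-f_*)^\vartheta$ for all large $k$. If some $f_k=f_*$, the sequence is eventually constant. Otherwise, as in \cite{AMA}, concavity and \eqref{e:descent} give
\[
(f_k-f_*)^{1-\vartheta}-(f_{k+1}-f_*)^{1-\vartheta}\ge\tfrac12(1-\vartheta)\lambda\kappa\|g^k\|.
\]
So the steps are summable, and $z^k$ tends to some $z$.

Suppose $z\notin M\cap S$. Then $z=\frac12(x+y)$ with $x\in P_S(z)$, $y=P_M(z)$ and $x\ne y$. In particular $z\notin S$ and $x-z\in N_M(y)$. We claim that $z$ has a neighborhood $V$ such that the set $W$ of points whose orbits stay in $V\cap\Omega$ is null. If $z\in\Omega$, Proposition \ref{t:escape} gives $\ip{h}{D\Theta(z)h}>\|h\|^2$ for some $h\in L$. As $D\Theta(z)$ is symmetric, Lemma \ref{t:unstable} applies. If $z\notin\Omega$, then $\sigma_s(z)=\sigma_{s+1}(z)>0$. On $\Omega$, all eigenvalues of $D\Theta$ are at least $1-\lambda$, and by Lemma \ref{t:J} the largest is at least $\frac\lambda2\sigma_s/(\sigma_s-\sigma_{s+1})$. So $\det D\Theta\ge2$ on $V\cap\Omega$ for a small ball $V$ about $z$. Since $\Theta$ maps $W$ injectively into itself, the finite volume of $W$ is at least twice itself. This proves the claim.

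Countably many such neighborhoods cover all possible limits outside $M\cap S$. The starting points that lead to these limits thus lie in countably many iterated preimages of null sets.

Finally, suppose that the intersection is strongly regular at $z\in M\cap S$. The compactness argument above, now applied at $z$, gives $\|g^k\|\ge\kappa\sqrt{f_k}$ for some $\kappa>0$ and all large $k$. Linear convergence follows from \eqref{e:descent} and $\|g^k\|^2\le2f_k$.
\end{proof}

\subsection{Sharpness of the thresholds}
Neither $sn$ nor $s(n-m+s)$ can be increased, even for linear equations. It suffices to consider $p\le\ell$, since for $p>\ell$ almost every system of equations has no solution in $S$.

\begin{propn}[sharpness]\label{t:sharp}
Let $K=\{0\}$.
\begin{enumerate}[(i)]
\item If $sn<p\le\ell$, there is a nonempty open set of data $(A,b)$ with the following two properties. The sets $M$ and $S$ have a strongly regular intersection at some point of rank $s$. For all $x^0$ in a nonempty open subset of $S^\circ$, the sequence \eqref{e:ap} converges to a stalling pair.
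\item If $s(n-m+s)<p\le sn$, there is a nonempty open set of data for which a stalling pair exists.
\end{enumerate}
\end{propn}
\begin{proof}
Let $y=\diag(2,\dots,2,1,\dots,1)$, with $s$ entries equal to $2$. Put $v=y-P_S(y)$ and $H=I-DP_S(y)$. By Lemma \ref{t:J}, $Hv=v$, and the eigenvalues $0,-1,\frac13,1$ of $H$ have multiplicities
\[
s(n-m+s),\qquad s(m-s),\qquad s(m-s),\qquad(m-s)(n-s).
\]
Let $L\subset v^\perp$ have dimension $\nu-p$, and let $M=y+L$. Then $y$ is a fixed point of $\Psi=P_MP_S$ on $M$, and $I-D\Psi(y)=P_LH|_L$. If this operator is invertible, the implicit function theorem gives a fixed point near $y$ for every affine set close to $M$. Each such fixed point yields a stalling pair. If the operator is positive definite, then $D\Psi(y)$ has its spectrum in $[0,1)$. The nearby fixed points are then attracting, and \eqref{e:ap} converges to the stalling pair from an open set of starting points.

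For (ii), let $L$ be spanned by eigenvectors of $H$ in $v^\perp$ with nonzero eigenvalues. There are $\nu-s(n-m+s)-1\ge\nu-p$ orthonormal ones.

For (i), let $E_0=\ker H$, and let $E_+$ be spanned by the eigenvectors in $v^\perp$ with positive eigenvalues. Then $\dim E_+=\nu-sn-1\ge\nu-p\ge1$. The matrix
\[
z=(m-s)(-e_{11}+e_{1,s+1}-e_{s+1,1}+e_{s+1,s+1})
\]
has rank one and satisfies $\ip{z-y}{v}=0$. Lemma \ref{t:J} shows that $z-y\in(E_0\oplus E_+)\setminus E_0$. Choose $L\subset E_0\oplus E_+$ of dimension $\nu-p$, with $z-y\in L$ and $L\cap E_0=\{0\}$. Then $P_LH|_L$ is positive definite and $z\in M\cap S$. Since $p\le\ell$, there are $z'\in S^\circ$ arbitrarily close to $z$ and $L'$ arbitrarily close to $L$ with $L'+T_{z'}=\E$. The set $z'+L'$ meets $S^\circ$ transversally at $z'$ and still has an attracting stalling pair. Both properties persist under small changes of the data.
\end{proof}

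\section{Conclusion}
For generic data with at most $sn$ measurements, and subject to the side condition in Theorem \ref{t:main}, alternating projections with a rank constraint converge linearly to a solution from almost every starting point. No hypothesis on the rank or regularity of a particular solution is needed, and the bound $sn$ cannot be raised. Strong regularity at infinity and the stronger condition \eqref{e:macro} are macro-regularity properties of the kind asked for in \cite{Luke13}.

The results concern the behavior of the algorithms, not the complexity of feasibility. For generic equations with $p\le sn$, some solution can also be found by fixing a column space and solving a linear system. Theorem \ref{t:main} assumes exact projections, and it gives no bound on the time spent near stalling pairs before the linear rate sets in. We do not know whether the condition $p\le(m-s)(n-s)$ is needed for nonaffine sets; it enters only through Proposition \ref{t:nonsingular}. It also remains to determine how likely attracting stalling pairs are for random data with $sn<p\le\ell$.

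\end{document}
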